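# Belief Change meets Forgetting: A Lindström Theorem for Preference Logic and a Characterisation of Programmable Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

A belief change operator given by star-free programs has reduction axioms in Dynamic Preference Logic, and therefore a complete logic. This work asks how far completeness can reach beyond such operators. We prove a Lindström theorem, both over all well-founded preference models and over the finite ones. If a bisimulation-invariant extension of Preference Logic (taken with a modality for indifference) is closed under public announcements and under forgetting propositional letters, then either it adds no expressive power or it is not recursively axiomatisable. We then show that four conditions on a bisimulation-invariant operator coincide: its dynamic logic with announcements and forgetting is recursively axiomatisable; it has reduction axioms; it is definable in monadic second-order logic; it is given by star-free programs.

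## 1. Introduction

Theories of belief change describe an operator in one of two ways. They may list postulates that it has to obey [1, 2], or they may say how the new plausibility order is built from the old one. Dynamic Preference Logic (DPL) [3] can express both kinds of description in a modal language.

For constructions there is a general route to completeness. Van Benthem and Liu [4] showed that a definition of the new order by a program without iteration yields reduction axioms, which translate the dynamic language into the static one.

Souza, Vieira and Moreira [5] start from postulates instead, and turn them into axioms over well-founded preference models. They stress that this also covers operators for which no program exists, such as Lexicographic Contraction [6]. They prove their axiomatisations sound and leave completeness open. Behind that problem lies a question that does not depend on any particular method: *which operators have a complete axiomatisation at all?*

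We answer this question for the language that also contains two other standard changes of information. One is public announcement, which discards worlds. The other is forgetting, which discards a propositional letter. Forgetting is a bisimulation quantifier, so it also allows the schematic letters of a postulate to be bound inside the language. Neither operation adds expressive power to the static logic.

Our two main results hold over all well-founded preference models, and also over the finite ones.

1. **A Lindström theorem (Theorem 9).** Preference Logic with indifference has no proper, recursively axiomatisable, bisimulation-invariant extension that is closed under announcements and forgetting. We assume neither compactness, nor a finite model property, nor that the closure is effective.
2. **A characterisation of operators (Theorem 21).** The logic of a bisimulation-invariant operator, with announcements and forgetting, is recursively axiomatisable exactly when the operator is given by star-free programs. These are also exactly the invariant operators with reduction axioms, and exactly those definable in monadic second-order logic (MSO).

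In this language, then, no method can axiomatise an invariant operator that is out of reach of programs. Some closure assumption is necessary, at least over finite models (Fact 24).

The proof shows that the example of [5] is typical. Lexicographic Contraction compares the degrees of plausibility of unrelated worlds. We recover such a comparison, inside suitable parts of a model, from *any* invariant property that the static language cannot express.

Section 2 fixes the static logic. Section 3 adds announcements and forgetting and states the Lindström theorem, and Section 4 develops the argument for it. Section 5 treats belief change operators. Sections 6 and 7 discuss related work and remaining questions. The proofs are collected in the Appendix.

## 2. Preliminaries

Fix a countably infinite set $P$ of letters, and let $\mathcal L_0$ be the set of propositional formulas.

**Definition 1.** A *preference model* is a tuple $M=\langle W,\le,v\rangle$, where $\le$ is a preorder whose strict part $<$ is well-founded, and $v:P\to2^W$. We write $u\sim w$ if $u\le w\le u$. The classes of $\sim$ are *clusters*, and we apply $<$ and $\le$ to clusters as well as to worlds.

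Throughout, $\mathfrak M$ is either the class of all preference models or, in *the finite case*, the class of finite ones. The words "model", "valid" and "equivalent" refer to $\mathfrak M$. The empty model is admitted as a building block. A model has *height at most* $d$ if no strict chain has more than $d$ worlds.

The static language $\mathcal L$ is
$$\xi::=p\mid\neg\xi\mid\xi\wedge\xi\mid A\xi\mid[<]\xi\mid[\sim]\xi .$$
At $w$, the three boxes range over all worlds, the worlds $u<w$, and the worlds $u\sim w$. Their duals are $E$, $\langle<\rangle$ and $\langle\sim\rangle$. We abbreviate $[<]\xi\wedge[\sim]\xi$ by $[\le]\xi$, and write $[\![\xi]\!]$ for the truth set of $\xi$. A *sentence* is a formula whose truth in a model does not depend on the world.

**Definition 2.** Let $S\subseteq P$. An *$S$-homomorphism* $f:N\to M$ preserves $<$, $\sim$ and the truth values of the letters in $S$. It is an *$S$-cover* if it is onto and every $z\le f(x)$ equals $f(y)$ for some $y\le x$. We omit $S$ when $S=P$. A formula $\xi$ has *support* $S$ if $N,w\models\xi\Leftrightarrow M,f(w)\models\xi$ for all $S$-covers $f:N\to M$.

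Having a finite support is our form of bisimulation invariance. Covers are exactly the surjective bounded morphisms for $\le$ and $<$, the two relations used in [5]. They automatically respect $[\sim]$, which is why we include that modality.

A *forest* is a model in which the clusters above any world form a finite chain.

**Lemma 3.**

(a) Every model is covered by a forest.

(b) Every $S$-cover $f:N\to M$ of a forest $M$ has a *section*, that is, an $S$-homomorphism $\sigma:M\to N$ with $f\circ\sigma=\mathrm{id}$.

(c) Every homomorphism $g:D\to M$ extends to a cover $N\to M$, where $D$ is a submodel of $N$.

(d) Let $f:M\to D$ and $g:N\to D$ be $S$-covers. The pairs $(w,u)$ with $f(w)=g(u)$, ordered componentwise, $S$-cover both $M$ and $N$ by the projections. Each letter outside $S$ may be read from either factor.

**Definition 4.** Let $S$ be finite. A *colour* is a nonempty set of subsets of $S$. For a world $w$, let $\alpha_w$ be the set of letters of $S$ true at $w$, and define by recursion
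$$\gamma_w=\{\alpha_u:u\sim w\},\qquad F_w=\{\mathrm{tp}(u):u<w\},\qquad \mathrm{tp}(w)=(\alpha_w,\gamma_w,F_w).$$
We call $\mathrm{tp}(w)$ the *type* of $w$. The *profile* $\mathrm{pr}(M)$ is the set of types of the worlds of $M$.

By induction, $S$-covers preserve types. A profile is itself a model: one type is strictly below another if it belongs to the other's third component, and two types are tied if their last two components agree. The map $\mathrm{tp}:M\to\mathrm{pr}(M)$ is then an $S$-cover. So a sentence with support $S$ defines a *property*, that is, a class $Q$ of profiles. We call $Q$ *static* if a sentence of $\mathcal L$ defines it on nonempty models.

Disjoint union of models corresponds to union of profiles. Placing a cluster of colour $\gamma$ on top of a model corresponds to $\gamma(F)=F\cup\{(\alpha,\gamma,F):\alpha\in\gamma\}$. In every model,
$$F_w=\bigcup_{u<w}\gamma_u(F_u),\qquad \mathrm{pr}(M)=\bigcup_{u\in W}\gamma_u(F_u).\tag{1}$$

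The *$m$-type* of a world records which $A$-free formulas over $S$ of modal depth at most $m$ it satisfies. There are finitely many $m$-types. The *$m$-theory* $\mathrm{th}_m(M)$ is the set of those realised in $M$. For any formula of $\mathcal L$ over $S$ we can compute an $m$ such that its truth at $w$ is determined by $\mathrm{th}_m(M)$ and the $m$-type of $w$. Moreover, $\mathrm{th}_m$ commutes with unions, and $\mathrm{th}_m(\gamma(F))$ is computable from $\gamma$ and $\mathrm{th}_m(F)$.

The next lemma lets us restrict attention to sentences.

**Lemma 5.** Let $\xi$ have finite support $S$, and let $q\notin S$. If $E(q\wedge\xi)$ is equivalent to a sentence of $\mathcal L$, then $\xi$ is equivalent to a formula of $\mathcal L$, computable from that sentence.

## 3. Preference Logic with Announcements and Forgetting

**Definition 6.** Let $\varphi\in\mathcal L_0$ and $p\in P$.

- $M,w\models[!\varphi]\xi$ iff $w\notin[\![\varphi]\!]$, or $\xi$ holds at $w$ in the submodel on $[\![\varphi]\!]$.
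- $M,w\models\exists p\,\xi$ iff $N,u\models\xi$ for some $(P\setminus\{p\})$-cover $f:N\to M$ and some $u$ with $f(u)=w$.

We call such an $N$ a *variant* of $M$, and write $\forall p$ for $\neg\exists p\neg$.

Both operations preserve finiteness of support. For announcements this holds because covers restrict to the submodels concerned. For forgetting, Lemma 3(d) shows that if $\xi$ has support $S$, then $\exists p\,\xi$ has support $S\setminus\{p\}$.

**Definition 7.** An *invariant extension* of $\mathcal L$ is a set $\mathcal L^+\supseteq\mathcal L$ of finite strings, with a satisfaction relation extending that of $\mathcal L$, such that:

- $\mathcal L^+$ is closed under the connectives and modalities of $\mathcal L$, with their usual meaning;
- every formula of $\mathcal L^+$ has a finite support.

It is *closed under announcements and forgetting* if $[!\varphi]\xi$ and $\exists p\,\xi$ are equivalent to formulas of $\mathcal L^+$ whenever $\xi\in\mathcal L^+$. It is *recursively axiomatisable* if its valid formulas are recursively enumerable.

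The static language satisfies all these conditions.

**Proposition 8.** Validity in $\mathcal L$ is decidable, and $\mathcal L$ is effectively closed under announcements and forgetting.

Our main theorem says that no stronger logic does.

**Theorem 9.** Let $\mathcal L^+$ be an invariant extension of $\mathcal L$ that is closed under announcements and forgetting. Then one of the following holds.

1. Every formula of $\mathcal L^+$ is equivalent to a formula of $\mathcal L$.
2. There is a sentence $\Theta\in\mathcal L^+$ such that $\{\chi\in\mathcal L:\Theta\to\chi\text{ is valid}\}$ is $\Pi^0_1$-hard. In particular, $\mathcal L^+$ is not recursively axiomatisable.

## 4. From Non-Static Properties to Degrees of Plausibility

Fix a finite set $S$ and a property $Q$. We first find a combinatorial witness that $Q$ is not static. We then show that $\mathcal L^+$ can use the witness to compare degrees of plausibility.

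### 4.1. Recognising Static Properties

Let $\kappa$ range over infinite regular cardinals, with $\kappa=\omega$ in the finite case. Let $\Pi_\kappa$ be the set of profiles of size less than $\kappa$. A *congruence for* $Q$ is an equivalence relation on $\Pi_\kappa$ that respects membership in $Q$, the operations $\gamma$, and unions of fewer than $\kappa$ profiles.

**Lemma 10.** If for every $\kappa$ there is a congruence for $Q$ on $\Pi_\kappa$ with finitely many classes, then $Q$ is static.

Over infinite models it is not enough to ask whether two profiles can be exchanged. Consider the property of having finite height. Any two profiles of finite height can be exchanged without affecting it, but infinitely many different exchanges made at once can affect it. We therefore work with sets of simultaneous exchanges.

**Definition 11.** A *context* $C$ is a model with a set of *holes* (finitely many in the finite case), where each hole $\eta$ has an upward closed set $Y_\eta$ of worlds. Given profiles $F_\eta$, add to $C$ disjoint copies of the $F_\eta$, each strictly below $Y_\eta$ and otherwise unrelated to the rest. The profile of the result is $C[F_\eta]$.

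A relation $T$ on $\Pi_\kappa$ is *$d$-neutral* if
$$C[F_\eta]\in Q\iff C[G_\eta]\in Q$$
whenever $C$ has height at most $d$, $C$ has fewer than $\kappa$ worlds and holes, and every $(F_\eta,G_\eta)$ lies in $T$ or in the diagonal of $\Pi_\kappa$. We say that $T$ *meets* a chain $F_0\subseteq\dots\subseteq F_n$ if $(F_a,F_b)\in T$ for some $a<b$.

**Lemma 12.** Fix $\kappa$ and $n$. Suppose that for every $d$ some $d$-neutral relation meets all chains $F_0\subseteq\dots\subseteq F_n$ in $\Pi_\kappa$. Then there is a congruence for $Q$ on $\Pi_\kappa$ with finitely many classes.

**Corollary 13.** Suppose that $Q$ is not static. For every $n$ there are $d\ge1$, a nonempty set $\mathfrak F$ of chains $F_0\subseteq\dots\subseteq F_n$, and a set $\Lambda$ of profiles, with the following property.

Let $T$ be obtained by choosing a pair $(F_a,F_b)$ with $a<b$ from each chain in $\mathfrak F$. Then some context $C$ of height at most $d$ has fillings $(F_\eta,G_\eta)$, each in $T$ or in the diagonal of $\Lambda$, such that exactly one of $C[F_\eta]$ and $C[G_\eta]$ is in $Q$.

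In the finite case, $\mathfrak F$ and $\Lambda$ are finite.

### 4.2. Expressing Simultaneous Exchanges

From now on $\mathcal L^+$ is as in Theorem 9, and $Q$ is defined by a sentence $\zeta\in\mathcal L^+$ with support $S$. We count $\emptyset$ as a member of $Q$. Then $Q^\varphi:=A[!\varphi]\zeta$ says that the submodel on $[\![\varphi]\!]$ has its profile in $Q$.

All auxiliary letters are taken outside $S$. Three of them mark material for contexts, indices and values. We consider only models of
$$\mathrm{Shape}:=A(\mathsf{ind}\to[<]\neg\mathsf{ind})\wedge A\big((\mathsf{ind}\vee\mathsf{val})\to[\le]\neg\mathsf{con}\big).$$
An *index* is a cluster containing an $\mathsf{ind}$-world. The *value* $V(x)$ of a world $x$ is the profile of the submodel on the $\mathsf{val}$-worlds strictly below $x$. Covers preserve values.

**Definition 14.** A *link* in $N$ is a triple $(h,x,y)$, where $h$ is an index and $x,y<h$. It is *trivial* if $x=y$. A *test* in $N$ consists of:

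- a context $C$ and an $S$-homomorphism $g:C\to N$ with image in $[\![\mathsf{con}]\!]$;
- for each hole $\eta$, a link $(h_\eta,x_\eta,y_\eta)$ such that $h_\eta<g(a)$ for all $a\in Y_\eta$.

The test is *balanced* if $C[V(x_\eta)]\in Q\Leftrightarrow C[V(y_\eta)]\in Q$. A set $R$ of links is *silent* if every test whose nontrivial links lie in $R$ is balanced.

We regard $R$ as a binary relation below each index. Silent sets are closed under subsets and converse. They are also closed under binary union and composition, since the exchanges can be made in two rounds. If $f:N'\to N$ is a cover and $R$ is silent, then so is $f^{-1}R$, because tests in $N'$ project to tests in $N$. Finally, the links with $V(x)=V(y)$ form a silent set.

**Lemma 15.** For letters $j,p,q$ there is a sentence $\mathrm{Sil}(j,p,q)\in\mathcal L^+$ with the following meaning in models of $\mathrm{Shape}\wedge A(j\to\mathsf{ind})$. The set of all links $(h,x,y)$ such that $h$ contains a $j$-world, $x\in[\![p]\!]$ and $y\in[\![q]\!]$ is silent.

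This allows $\mathcal L^+$ to assert the existence of silent sets with prescribed features. *Link formulas* are given by
$$\theta::=\varphi(x)\mid x\approx y\mid\theta\wedge\theta\mid\theta\vee\theta\mid\exists y{<}x\,\theta\mid\forall y{<}x\,\theta,$$
where $\varphi\in\mathcal L_0$, and the bound $x$ of a quantifier may also be the constant $h$. They are evaluated at an index $h$, under a set $R$ of links and an assignment of worlds strictly below $h$. The atom $x\approx y$ means $(h,x,y)\in R$. Truth is monotone in $R$. For a cover $f$, truth under $f^{-1}R$ agrees with truth under $R$ at the images.

**Proposition 16.** For every closed link formula $\theta$ there is a sentence $\theta^*\in\mathcal L^+$ such that a forest satisfying $\mathrm{Shape}$ satisfies $\theta^*$ iff some silent set makes $\theta$ true at all its indices.

### 4.3. Comparing Degrees of Plausibility

Worlds satisfying a new letter $\mathsf{num}$ are *numerals*. The *degree* of a numeral is its ordinal rank in the submodel of numerals. Put
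$$\begin{aligned}
x\lhd y&:=\exists z{<}y\,(\mathsf{num}(z)\wedge x\approx z),\\
\mathrm{Tri}&:=\forall x{<}h\,\forall y{<}h\,(\neg\mathsf{num}(x)\vee\neg\mathsf{num}(y)\vee x\approx y\vee x\lhd y\vee y\lhd x),\\
\mathrm{Clash}&:=\exists y{<}h\,\exists x{<}y\,(\mathsf{num}(x)\wedge\mathsf{num}(y)\wedge x\approx y).
\end{aligned}$$

**Lemma 17.** Let $R$ be symmetric. Suppose that, at an index $h$, $\mathrm{Tri}$ holds under $R$ and $\mathrm{Clash}$ fails under $R\circ R$. Then two numerals below $h$ are linked by $R$ iff they have the same degree.

This is the kind of comparison that Lexicographic Contraction makes, and it suffices for counting. Fix a deterministic machine with counters $1,\dots,r$, whose instructions increment, decrement and test for zero, such that
$$\mathrm{Halt}=\{e:\text{the machine halts from counter values }(e,0,\dots,0)\}$$
is $\Sigma^0_1$-complete. Such a machine exists by Minsky [7].

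**Proposition 18.** If $Q$ is not static, there are a sentence $\Theta\in\mathcal L^+$ and a computable sequence of sentences $\mathrm{Init}_e\in\mathcal L$ such that $\Theta\wedge\mathrm{Init}_e$ is satisfiable iff $e\in\mathrm{Halt}$.

Theorem 9 follows. If its first alternative fails, Lemma 5 gives a sentence whose property is not static. Then $\Theta\to\neg\mathrm{Init}_e$ is valid iff $e\notin\mathrm{Halt}$. Since $\Theta$ does not depend on $e$, the closure of $\mathcal L^+$ need not be effective.

## 5. Belief Change Operators and their Axiomatisations

As in [5], a *dynamic operator* $\star$ sends a model $M$ and a formula $\varphi\in\mathcal L_0$ to a model $\star(M,\varphi)$ with the same worlds and valuation. The formula $[\star\varphi]\xi$ holds at $w$ in $M$ iff $\xi$ holds at $w$ in $\star(M,\varphi)$. We write $\mathcal L(\star)$, $\mathcal L(\star,!)$ and $\mathcal L(\star,!,\exists)$ for the extensions of $\mathcal L$ by the indicated constructs, freely nested.

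**Definition 19.** The operator $\star$ is *invariant* if every $\emptyset$-cover $f:N\to M$ with $[\![\psi]\!]_N=f^{-1}[\![\varphi]\!]_M$ is also an $\emptyset$-cover $\star(N,\psi)\to\star(M,\varphi)$.

Thus the new order depends only on the old order and the truth set of the input, and bisimilar models remain bisimilar. Lexicographic Revision is invariant. So is Lexicographic Contraction, which ranks each world within $[\![\varphi]\!]$ or $[\![\neg\varphi]\!]$, whichever contains it, and then orders all worlds by these ranks. In infinite models we take the ranks to be ordinals.

**Definition 20.** *Star-free programs* are built by composition and union from tests $?\chi$ with $\chi\in\mathcal L$ and from three steps: to a strictly lower world ($<$), to a tied world ($\sim$), and to any world. An invariant operator:

- is *programmable* if, for the input $p$, two such programs define its new strict order and its new indifference relation on all models;
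- *has reduction axioms* if $[\star p]\langle<\rangle q$ and $[\star p]\langle\sim\rangle q$ are equivalent to formulas of $\mathcal L$;
- is *MSO-definable* if one MSO formula in the signature $\{\le,p\}$ defines its new order on all models.

**Theorem 21.** For an invariant operator $\star$, the following are equivalent.

1. $\star$ is programmable.
2. $\star$ is MSO-definable.
3. $\star$ has reduction axioms.
4. Validity in $\mathcal L(\star,!,\exists)$ is decidable.
5. $\mathcal L(\star,!,\exists)$ is recursively axiomatisable.

Over finite models, forgetting can be replaced by a familiar property of the logic. A logic has *uniform interpolation* if, for all $\xi$ and $p$, some $p$-free consequence of $\xi$ implies all its $p$-free consequences.

**Corollary 22.** Over finite models, an invariant operator is programmable iff $\mathcal L(\star,!)$ is recursively axiomatisable and has uniform interpolation.

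Programs with iteration are MSO-definable. The following therefore strengthens the statement in [5] that Lexicographic Contraction has no program.

**Fact 23.** Lexicographic Contraction satisfies none of the conditions of Theorem 21.

The language in conditions 4 and 5 cannot in general be replaced by $\mathcal L(\star)$.

**Fact 24.** Over finite models, there is an invariant operator that is not programmable and for which validity in $\mathcal L(\star)$ is decidable.

## 6. Related Work

Lindström [8] characterised first-order logic twice, once using compactness and once using recursive enumerability of validity. Modal Lindström theorems such as those in [9, 10] rely on compactness, which fails over both our classes. Theorem 9 is of the second kind. To our knowledge it is the first for a modal logic of well-founded or finite transitive frames.

The closest results come from formal language theory. Zetzsche, Kuske and Lohrey [11] show that a Boolean closed full trio containing a non-regular language contains the arithmetical hierarchy. We owe to them the idea of using the classes of a syntactic congruence as counter values.

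Bojańczyk, Kelmendi, Stefański and Zetzsche [12] show that MSO on $\omega$-words becomes undecidable when a non-regular language with a neutral letter is added. They test infinitely many exchanges at once, as we do, and reduce from the logic MSO+U [13]. Both works can address individual positions of a word. Our quantifiers see models only up to bisimulation, where there is neither identity of worlds nor a successor relation, and our models may have any cardinality. Lemmas 12 and 17 give a direct reduction that does not use MSO+U. The closure laws of neutral relations are those of a coarse structure in the sense of Roe [14].

Dawar and Otto [15] showed that bisimulation-invariant MSO collapses to a modal language over several classes of transitive frames, and that clusters call for an additional modality. The step from MSO-definability to reduction axioms is a version of that collapse, and Lemma 10 is in the spirit of the de Jongh–Sambin fixed point theorem. Proposition 8 adapts uniform interpolation for provability logic, due to Shavrukov and treated through bisimulation quantifiers by Visser [16].

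Van Benthem's safety theorem [17] describes the first-order relations that are safe for bisimulation. Hollenberg [18] treats MSO, and van Benthem, ten Cate and Yang [19] treat the first-order case in the finite. Our passage from reduction axioms to programs follows van Benthem's marked-path argument, with Higman's lemma [20] supplying finiteness. These results assume that the relation is definable in a given logic. In Theorem 21, definability is derived from axiomatisability.

## 7. Final Considerations

Once announcements and forgetting are available, an invariant operator has a complete logic exactly when it is given by star-free programs. Postulates may describe other invariant operators, but no effective proof system captures all their validities in this language.

Our results concern a single agent and a single operator. They do not decide whether the axiomatisations of [5] are complete for classes of operators. They also do not classify the operators for which the smaller language $\mathcal L(\star)$ is axiomatisable, and Fact 24 shows that over finite models the answer there is different. We do not know whether Corollary 22 holds over all well-founded models.

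## Appendix A. Proofs of the Results

We say that $x$ lies *over* $f(x)$. A cover maps each cluster onto a cluster, and the worlds strictly below $x$ onto the worlds strictly below $f(x)$. In the finite case, every construction below produces a finite model.

### Proof of Lemma 3

Each structure constructed here has a $<$-preserving map to a model, so it is well-founded.

(a) The *unravelling* has as worlds the sequences $(K_0,\dots,K_l,w)$, where $K_0>\dots>K_l$ are clusters and $w\in K_l$. One sequence is $\le$ another if its list of clusters extends the other's. Map each sequence to $w$.

(b) Work downwards, by induction on the number of clusters above $K$. Choose a cluster over $K$ that lies below the cluster chosen for the parent of $K$, if $K$ has a parent. In it, choose one preimage of each world of $K$.

(c) Start with the disjoint union of $D$ and $M$. For each cluster $K$ of $D$, add a fresh copy of the worlds $z\le g(K)$ of $M$. Merge the top cluster of the copy with $K$, and close under transitivity. No new relations arise within $D$. Map $D$ by $g$, and every other world to its original. The copies supply the condition on lower worlds, and $M$ supplies surjectivity.

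(d) Let $(w',u')\le(w,u)$. Either both components are strictly ordered or both are tied, according to the relation between their common images. So the projections are $S$-homomorphisms, and they are onto because $f$ and $g$ are. If $w'\le w$, then $f(w')\le g(u)$, so $f(w')=g(u')$ for some $u'\le u$. The other projection is symmetric. ∎

### Proof of Lemma 5

Replacing other letters by $\bot$, we may assume that the given sentence is over $S\cup\{q\}$. It then depends only on some $m$-theory.

Given $M$ and $w$, make $q$ false in $M$. Add a disjoint copy of the worlds $\le w$, and add to its top cluster a twin of $w$ at which alone $q$ holds. The result $S$-covers $M$, so it satisfies $E(q\wedge\xi)$ iff $M,w\models\xi$. Its profile is $\mathrm{pr}(M)\cup\gamma'(F_w)$, where $\gamma'=\gamma_w\cup\{\alpha_w\cup\{q\}\}$.

Hence the truth of $\xi$ at $w$ is computable from $\mathrm{th}_m(M)$, $\alpha_w$, $\gamma_w$ and $\mathrm{th}_m(F_w)$. These data have finitely many possible values, and each is expressed by a formula of $\mathcal L$. ∎

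### Proof of Lemma 10

Fix $\kappa$. Under union, the classes form a finite semilattice with order $\sqsubseteq$ and least element $[\emptyset]$. The class of any union of fewer than $\kappa$ profiles is the join of the classes occurring in it, as one sees by replacing each profile with a fixed representative of its class. Also $c\sqsubseteq\gamma(c)$ for each class $c$.

In a model with profile in $\Pi_\kappa$, put $b(w)=[F_w]$. By (1),
$$b(w)=\bigsqcup_{u<w}\gamma_u(b(u)).$$
We show by induction on $c$ that a formula of $\mathcal L$, independent of the model, expresses $b(w)=c$. Call $u$ *low* if $b(u)\sqsubset c$. We claim that $b(w)=c$ iff:

- $w$ is not low;
- every low $u<w$ has $\gamma_u(b(u))\sqsubseteq c$;
- every other $u<w$ has $\gamma_u(c)\sqsubseteq c$.

If $b(w)=c$, then $b(u)\sqsubseteq\gamma_u(b(u))\sqsubseteq c$ for all $u<w$, and the conditions follow. Conversely, assume the conditions, and show $b(x)\sqsubseteq c$ for all $x\le w$ by well-founded induction. Each $u<x$ is low or has $b(u)=c$. In both cases $\gamma_u(b(u))\sqsubseteq c$, so $b(x)\sqsubseteq c$. Since $w$ is not low, $b(w)=c$.

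Colours are definable using $[\sim]$, so the induction hypothesis makes the three conditions expressible.

By (1), the class of $\mathrm{pr}(M)$ is determined by which pairs $(\gamma_u,b(u))$ occur in $M$. So a sentence of $\mathcal L$, computable from the finite algebra and its set of classes in $Q$, defines $Q$ on $\Pi_\kappa$. If no sentence worked for all $\kappa$, we could choose a counterexample to each of the countably many sentences and take $\kappa$ larger than all of them. This is a contradiction. ∎

### Proof of Proposition 8

By (1) and well-founded induction, the $m$-theories of models are exactly those generated from $\emptyset$ by binary unions and colours. They can be listed, so satisfiability is decidable. Announcements are eliminated by relativising the modalities.

For forgetting, note that $E(q\wedge\exists p\,\xi)$ is equivalent to $\exists p\,E(q\wedge\xi)$. By Lemma 5 we may therefore assume that $\xi$ is a sentence over $S\cup\{p\}$, with $p\notin S$, that depends only on $m$-theories.

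An *expansion* of an $S$-profile $F$ is an $(S\cup\{p\})$-profile which, read as a model, has $S$-profile $F$. By Lemma 3(d), $M\models\exists p\,\xi$ iff some expansion of $\mathrm{pr}(M)$ satisfies $\xi$. Expansions decompose as follows.

- The expansions of $\bigcup_jF_j$ are the unions $\bigcup_jF_j'$ of expansions of the $F_j$. Indeed, given an expansion, let $F'_j$ consist of its worlds whose $S$-type is in $F_j$.
- The expansions of $\gamma(F)$ are the profiles $F'\cup\bigcup_{i\in I}\gamma_i'(F_i')$, where $I\ne\emptyset$, the profiles $F'$ and $F'_i$ expand $F$, and deleting $p$ turns each $\gamma_i'$ into $\gamma$. Here $F'$ collects the worlds with $S$-type in $F$, and $I$ ranges over the remaining clusters.

Let $X(F)$ be the set of $m$-theories of expansions of $F$. By the decompositions, $X(F)=X(G)$ is a congruence with finitely many classes for the property defined by $\exists p\,\xi$. Its quotient is generated from $X(\emptyset)$ by computable operations. Lemma 10 and its proof give the required sentence. ∎

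### Proof of Lemma 12

The $d$-neutral relations contain the diagonal and are closed under subsets, converse, composition and finite unions. For the last two, make the exchanges in two rounds. Every $(d+1)$-neutral relation is $d$-neutral.

Given $T$, let $(F_j,G_j)_j$ range over families of fewer than $\kappa$ pairs from $T$ or the diagonal, and put
$$T^\cup=\Big\{\Big(\bigcup_j F_j,\bigcup_j G_j\Big)\Big\},\qquad T^+=\Big\{\Big(\bigcup_j\gamma_j(F_j),\bigcup_j\gamma_j(G_j)\Big)\Big\},$$
with arbitrary colours $\gamma_j$. If $T$ is $d$-neutral, so is $T^\cup$: split each hole into many. If $T$ is $(d+1)$-neutral, then $T^+$ is $d$-neutral: move the clusters $\gamma_j$ into the context, which raises its height by at most one.

Call $B\subseteq\Pi_\kappa$ *$d$-small* if $B\times B$ is $d$-neutral. Let $g$ be the number of colours, and put $b_0=0$ and $b_{k+1}=2^{g b_k}$. Fix $d\ge n$ and a $d$-neutral $T$ as in the hypothesis. Let $\mathcal X_k$ consist of the $F\in\Pi_\kappa$ such that $T$ meets every chain $F_0\subseteq\dots\subseteq F_k$ of profiles contained in $F$. Thus $\mathcal X_0=\emptyset$ and $\mathcal X_n=\Pi_\kappa$.

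*Claim.* For $k\le n$, the set $\mathcal X_k$ is a union of at most $b_k$ sets that are $(d-k)$-small.

The case $k=0$ is trivial. Let $B_1,\dots,B_{b_k}$ be such sets for some $k<n$. For $F\in\mathcal X_{k+1}$, put
$$F^-=\bigcup\{\gamma(H):(\alpha,\gamma,H)\in F,\ H\in\mathcal X_k\}\subseteq F .$$

We first show $(F^-,F)\in T^\cup$. This is clear if $F^-=F$. Otherwise, choose a $<$-minimal type $(\alpha,\gamma,H)\in F$ with $H\notin\mathcal X_k$. Minimality gives $H\subseteq F^-$. Some chain $F_0\subseteq\dots\subseteq F_k$ inside $H$ is not met by $T$. When $F$ is appended, the chain is met. So $(F_a,F)\in T$ for some $a$, and taking the union with $F^-$ on both sides gives $(F^-,F)\in T^\cup$.

Let the *signature* of $F$ be the set of pairs $(\gamma,i)$ such that $F$ contains a type $(\alpha,\gamma,H)$ with $H\in B_i$. If $F$ and $G$ have the same signature, then $(F^-,G^-)\in(\bigcup_iB_i\times B_i)^+$, and this relation is $(d-k-1)$-neutral. Composing with $T^\cup$ and its converse shows that the members of $\mathcal X_{k+1}$ with a given signature form a $(d-k-1)$-small set. There are at most $b_{k+1}$ signatures, which proves the claim.

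Since $d$ was arbitrary, for every $l$ the set $\Pi_\kappa$ is a union of at most $b_n$ sets that are $l$-small. Write $F\equiv_lG$ if $\{(F,G)\}$ is $l$-neutral. This is an equivalence relation with at most $b_n$ classes. It is itself $l$-neutral. Indeed, if two small sets $B,B'$ contain equivalent profiles, then $B\times B'$ is neutral by composition, and finitely many such products cover $\equiv_l$.

Each $\equiv_{l+1}$ refines $\equiv_l$, and the number of classes is bounded. So the two coincide for some $l$. Call this relation $\equiv$. It is $(l+1)$-neutral, so $\equiv^\cup$ and $\equiv^+$ are $l$-neutral, and hence contained in $\equiv$. The empty context with one hole shows that $\equiv$ respects $Q$. It is the required congruence. ∎

### Proof of Corollary 13

By Lemma 10, some $\Pi_\kappa$ has no congruence with finitely many classes. By Lemma 12, there is a $d$ such that no $d$-neutral relation meets all chains $F_0\subseteq\dots\subseteq F_n$. We may take $d\ge1$. If $\mathfrak M$ is the class of all models, let $\mathfrak F$ consist of all these chains, and let $\Lambda=\Pi_\kappa$.

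In the finite case a context has finitely many holes, so the union of all $d$-neutral relations is $d$-neutral. Let $\mathfrak F$ consist of one chain that this union does not meet. For each pair $(F_a,F_b)$ with $a<b$ from that chain, choose a context and fillings witnessing that the pair is not $d$-neutral. Let $\Lambda$ contain the finitely many profiles used. ∎

### Proof of Lemma 15

*Step 1: evaluating $Q$ on a filled context.* Take letters $c,i,p$ with $[\![c]\!]\subseteq[\![\mathsf{con}]\!]$ and $[\![i]\!]\subseteq[\![\mathsf{ind}]\!]$. Let $C$ be the submodel on $[\![c]\!]$. Give it a hole for each pair $(h,x)$, where $h$ is an index containing an $i$-world and $x<h$ is a $p$-world. Place this hole below $\{a\in C:h<a\}$ and fill it with $V(x)$. Call the resulting profile $O(c,i,p)$.

Let $\top$ be a formal element above all worlds. For $a\in C\cup\{\top\}$, let $U_a$ be the union of the $V(x)$ over the pairs $(h,x)$ with $h<a$. By the recursion defining types, $O(c,i,p)$ is determined by $C$ and the sets $U_a$. Covers preserve these sets, and hence preserve $O(c,i,p)$. Define
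$$\begin{aligned}
\mathrm{Adm}(z)&:=A\big(z\to(\mathsf{val}\wedge[\le](\mathsf{val}\to z))\big)\wedge A\big(i\to[<](p\to[<](\mathsf{val}\to z))\big),\\
\mathrm{Out}(c,i,p)&:=\exists z\,\Big(\mathrm{Adm}(z)\wedge\forall z'\big((\mathrm{Adm}(z')\wedge A(z'\to z))\to Q^{c\vee z'}\big)\Big).
\end{aligned}$$
We claim that $\mathrm{Out}(c,i,p)$ holds iff $O(c,i,p)\in Q$.

Call a set $Z$ *admissible* if it satisfies $\mathrm{Adm}$. Let $Z_a$ be the set of types, computed in the submodel of $\mathsf{val}$-worlds, of the members of $Z$ below $a$. Admissibility gives $U_a\subseteq Z_a$. Call $Z$ *tight* if equality holds for all $a\in C\cup\{\top\}$. We make three observations.

- *If $Z$ is tight, the submodel on $C\cup Z$ has profile $O(c,i,p)$.* By $\mathrm{Shape}$, no member of $C$ is $\le$ a member of $Z$, and $Z$ is downward closed among the $\mathsf{val}$-worlds. So members of $Z$ keep their types. The types of the members of $C$ then agree by induction.
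- *Preimages of tight sets under covers are tight, and so are admissible subsets of tight sets.* Covers preserve $U_a$ and $Z_a$, and shrinking $Z$ can only shrink $Z_a$.
- *In a forest, the least admissible set is tight.* It consists of the $\mathsf{val}$-worlds $z<x$, for the pairs $(h,x)$ above. If also $z<a\in C$, then $a$ and $h$ are comparable. $\mathrm{Shape}$ excludes $a\le h$. So $h<a$, and the type of $z$ is in $U_a$.

Suppose $O(c,i,p)\in Q$. Pass to a forest and let $z$ denote the least admissible set. Every permitted $z'$ is then tight, so $\mathrm{Out}$ holds. Conversely, given a witness for $z$, pass to a forest covering it and let $z'$ denote the least admissible set. This set is permitted and tight, so $O(c,i,p)\in Q$.

*Step 2: quantifying over tests.* Let
$$\begin{aligned}
\mathrm{Pick}&:=j\wedge\langle<\rangle p'\wedge\langle<\rangle q'\wedge[<]\big((p'\to p)\wedge(q'\to q)\big),\\
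\mathrm{Sel}&:=A(c\to\mathsf{con})\wedge A\big(i\to(\mathsf{ind}\wedge([<](p'\leftrightarrow q')\vee\mathrm{Pick}))\big),\\
\mathrm{Sil}(j,p,q)&:=\forall c\,\forall i\,\forall p'\,\forall q'\,\big(\mathrm{Sel}\to(\mathrm{Out}(c,i,p')\leftrightarrow\mathrm{Out}(c,i,q'))\big).
\end{aligned}$$
Let $R$ be the set of links in the statement.

Suppose that $R$ is silent, and consider a variant satisfying $\mathrm{Sel}$. Form a test in it on the context $[\![c]\!]$, as follows. At an index $h$ containing an $i$-world, use the links $(h,x,x)$ with $x\in[\![p']\!]$ if $p'$ and $q'$ agree below $h$. Otherwise use all links $(h,x,y)$ with $x\in[\![p']\!]$ and $y\in[\![q']\!]$. Place the holes as in Step 1. The nontrivial links lie over links of $R$, so the test is balanced. Its two profiles are $O(c,i,p')$ and $O(c,i,q')$. Hence $\mathrm{Sil}$ holds.

Conversely, assume $\mathrm{Sil}$, and take a test whose nontrivial links are in $R$. Enlarge its context $C$ to a model $D$. For each hole, add a world $h^*_\eta$ strictly below exactly $Y_\eta$. Below $h^*_\eta$ add two incomparable worlds $x_\eta^*,y_\eta^*$, or a single world $x^*_\eta=y^*_\eta$ if the link is trivial. Extend $g$ by sending these to $x_\eta$ and $y_\eta$, and by sending $h_\eta^*$ to an $\mathsf{ind}$-world of $h_\eta$, chosen to satisfy $j$ if the link is nontrivial.

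Pull all letters back along $g$ and apply Lemma 3(c). In the resulting cover, let $c$, $i$, $p'$ and $q'$ denote $C$, the $h^*_\eta$, the $x^*_\eta$ and the $y^*_\eta$. Then $\mathrm{Sel}$ holds, $O(c,i,p')=C[V(x_\eta)]$ and $O(c,i,q')=C[V(y_\eta)]$. So the test is balanced. ∎

### Proof of Proposition 16

Rename bound variables apart. Take a fresh letter $p_x$ for each variable $x$, and put $p_h=\mathsf{ind}$. A letter $j$ with $[\![j]\!]\subseteq[\![\mathsf{ind}]\!]$ marks the *active* indices, namely those containing a $j$-world. With all quantified letters fresh, define
$$\begin{aligned}
\tau(\varphi(x),j)&=A(j\to[<](p_x\to\varphi)),\\
\tau(x\approx y,j)&=\mathrm{Sil}(j,p_x,p_y),\\
\tau(\theta_1\wedge\theta_2,j)&=\tau(\theta_1,j)\wedge\tau(\theta_2,j),\\
\tau(\theta_1\vee\theta_2,j)&=\exists j_1\exists j_2\,\big(A(j\leftrightarrow(j_1\vee j_2))\wedge\tau(\theta_1,j_1)\wedge\tau(\theta_2,j_2)\big),\\
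\tau(\exists y{<}x\,\theta,j)&=\exists p_y\,\big(A(j\to[\le](p_x\to\langle<\rangle p_y))\wedge\tau(\theta,j)\big),\\
\tau(\forall y{<}x\,\theta,j)&=\forall q\,\exists p_y\exists j'\,\big(A(j'\leftrightarrow(j\wedge\langle\le\rangle(p_x\wedge\langle<\rangle q)))\\
&\qquad\wedge A(p_y\to q)\wedge A(j'\to\langle<\rangle p_y)\wedge\tau(\theta,j')\big).
\end{aligned}$$
Put $\theta^*=\tau(\theta,\mathsf{ind})$. The two directions of the proposition are instances of the following claims, in which all models satisfy $\mathrm{Shape}$. Let $B$ consist of $S$, $\mathsf{con}$, $\mathsf{ind}$, $\mathsf{val}$ and the letters of $\theta$. Silence and the truth of $\theta$ involve only these letters.

*Claim A.* Let $R$ be silent in $M$, and let $f:N\to M$ be a $B$-cover. Suppose that each active index $h$ of $N$ has an assignment $s_h$ satisfying $\theta$ at $f(h)$ under $R$. Suppose also that, for each free variable $x$, the $p_x$-worlds $\le h$ form a nonempty set mapped to $s_h(x)$. Then $N\models\tau(\theta,j)$.

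We use induction on $\theta$. The hypothesis passes to covers of $N$.

- The cases $\varphi(x)$ and $\wedge$ are immediate.
- For $x\approx y$, the links concerned lie in $f^{-1}R$, and Lemma 15 applies.
- For $\vee$, divide the active indices according to a disjunct that holds.
- For $\exists y{<}x$, pass to a forest, in which no world lies below two indices. Below each active $h$, let $p_y$ mark all preimages of one witness for $y$.
- For $\forall y{<}x$, take any variant interpreting $q$ and pass to a forest. The first conjunct determines $j'$. Below each $j'$-active $h$, let $p_y$ mark one $q$-world that is strictly below a $p_x$-world $\le h$. Its image is in the range of the quantifier, so the induction hypothesis applies.

*Claim B.* Let $N$ be a forest with $N\models\tau(\theta,j)$. Then some silent set in $N$ makes $\theta$ true at every active index under every *marked* assignment, meaning one with $s(x)\in[\![p_x]\!]$ for all free $x$.

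We first show how silent sets descend. Let $f:N'\to N$ be a $B$-cover with a section $\sigma$, and let $R'$ be silent in $N'$. Call an index $h'$ of $N'$ *well placed* if $h'<\sigma(a)$ for all $a>f(h')$. Let $R$ consist of the images of the links of $R'$ at well placed indices.

A test for $R$ lifts to a test for $R'$ with the same values. To see this, compose its homomorphism with $\sigma$, lift trivial links by $\sigma$, and lift the others to links of $R'$ at well placed indices. So $R$ is silent. At a well placed index, $R'$ is contained in $f^{-1}R$. Hence a link formula true there under $R'$ is true under $R$ at the images.

Now use induction on $\theta$. For $\varphi(x)$, take $R=\emptyset$. For $x\approx y$, use Lemma 15. For $\wedge$, take a union.

For $\vee$ and $\exists$, choose a forest $N'$ witnessing the outer existential quantifiers. The induction hypothesis, with a union in the case of $\vee$, gives a silent set that proves the claim in $N'$. Descend to $N$, using for each $h$ and $s$ the well placed index containing $\sigma(h)$ and the assignment $\sigma\circ s$.

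For $\forall y{<}x\,\theta$, build a variant $N_1$ of $N$. For each index $h$ and each $u<h$, add a fresh copy of the worlds $\le h$, placed strictly below exactly the worlds strictly above $h$. In this copy let $q$ mark only the copy of $u$, and let $q$ be false on $N$. Choose a forest $N'$ over $N_1$ witnessing $\exists p_y\exists j'$. Apply the induction hypothesis in $N'$, and descend along $N'\to N$.

Let $h$ be active, let $s$ be marked, and let $u$ be in the range of the quantifier. By $\mathrm{Shape}$, the worlds strictly above $h$ were not copied in $N_1$. If $a$ is a lowest such world, then $\sigma(a)$ lies over $a$ in $N_1$. So some index $h'<\sigma(a)$ lies over the copy of $h$ made for $u$, and $h'$ is well placed. If nothing is above $h$, any index over that copy is well placed.

The index $h'$ is $j'$-active. So there is a $p_y$-world below it, and this world lies over $u$, because it satisfies $q$. Together with a lift of $s$, it gives a marked assignment at $h'$, which satisfies $\theta$. Thus $\theta$ holds at $h$ under $s$ extended by $y\mapsto u$, as required. ∎

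### Proof of Lemma 17

We use induction on the larger degree $\beta$ of the two numerals.

First let $\deg x<\deg y=\beta$. Choose a numeral $z<y$ with $\deg z=\deg x$. By induction, $z\approx x$. If $x\approx y$, then $R\circ R$ links $z$ to $y$, which witnesses $\mathrm{Clash}$. So $x\not\approx y$.

Now let $\deg x=\deg y=\beta$. The case just treated and symmetry exclude $x\lhd y$ and $y\lhd x$. So $\mathrm{Tri}$ gives $x\approx y$. ∎

### Proof of Proposition 18

*The sentences.* Define
$$\begin{aligned}
\mathrm{Zero}(x)&:=\forall z{<}x\,\neg\mathsf{num}(z),\\
\mathrm{Succ}(x,y)&:=x\lhd y\wedge\forall z{<}y\,(\neg\mathsf{num}(z)\vee z\approx x\vee z\lhd x).
\end{aligned}$$
When $\approx$ is equality of degree on numerals, $x\lhd y$, $\mathrm{Zero}(x)$ and $\mathrm{Succ}(x,y)$ mean $\deg x<\deg y$, $\deg x=0$ and $\deg y=\deg x+1$. Each transition $\delta$ of the machine is therefore described by a conjunction $\mathrm{Step}_\delta(\bar x,\bar y)$ of instances of $\approx$, $\mathrm{Zero}$ and $\mathrm{Succ}$. It relates the old counters $x_1,\dots,x_r$ to the new counters $y_1,\dots,y_r$.

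Take letters $\mathsf{st}_\ell$ for the states and letters $a_0,\dots,a_r$, and write $\nu_t$ for $\mathsf{num}\wedge a_t$. The extra counter $0$ serves as a clock. Let $\mathrm{Run}$ be the conjunction, over the non-halting states $\ell$, of
$$\begin{aligned}
\forall w{<}h\,\forall x_0{<}w\cdots\forall x_r{<}w\,\Big(&\neg\mathsf{st}_\ell(w)\vee\bigvee_t\neg\nu_t(x_t)\ \vee\bigvee_{\delta:\ell\to\ell'}\exists w'{<}h\,\exists y_0{<}w'\cdots\exists y_r{<}w'\\
&\big(\mathsf{st}_{\ell'}(w')\wedge\bigwedge_t\nu_t(y_t)\wedge y_0\lhd x_0\wedge\mathrm{Step}_\delta(\bar x,\bar y)\big)\Big).
\end{aligned}$$
Put $\lambda_0=\mathsf{num}$ and $\lambda_{e+1}=\mathsf{num}\wedge\langle<\rangle\lambda_e$. Then $\rho_e=\lambda_e\wedge\neg\lambda_{e+1}$ defines the numerals of degree $e$. Let
$$\begin{aligned}
\Theta&:=\mathrm{Shape}\wedge(\mathrm{Tri}\wedge\mathrm{Run})^*\wedge\neg\,\mathrm{Clash}^*,\\
\mathrm{Init}_e&:=A\Big(\mathsf{ind}\to\langle<\rangle\big(\mathsf{st}_{\mathrm{start}}\wedge\langle<\rangle\nu_0\wedge\langle<\rangle(a_1\wedge\rho_e)\wedge\bigwedge_{t\ge2}\langle<\rangle(a_t\wedge\rho_0)\big)\Big).
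\end{aligned}$$

*Satisfiability implies halting.* By Lemma 3(a), some forest satisfies $\Theta\wedge\mathrm{Init}_e$. Proposition 16 gives a silent $R$ under which $\mathrm{Tri}\wedge\mathrm{Run}$ holds at all indices. Adding its converse, we may take $R$ to be symmetric. Since $R\circ R$ is silent and $\mathrm{Clash}^*$ fails, $\mathrm{Clash}$ fails under $R\circ R$ at some index $h$. By Lemma 17, $R$ is equality of degree on the numerals below $h$.

Now $\mathrm{Init}_e$ supplies numerals below $h$ that code the initial configuration and a clock. For each coded non-halting configuration, $\mathrm{Run}$ supplies a code of the next one, with a clock of smaller degree. Degrees are ordinals, so the machine halts.

*Halting implies satisfiability.* Let the computation have $k$ steps, and let $n$ bound $k$ and all counter values. Take $d$, $\mathfrak F$ and $\Lambda$ from Corollary 13. For each chain $F_0\subseteq\dots\subseteq F_n$ in $\mathfrak F$, build a *block* from the following parts. Auxiliary letters are false unless specified.

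- A copy of the model $F_n$, made of $\mathsf{val}$-worlds.
- For each time $i\le k$ and each $t\le r$, a chain of numerals $z_0<\dots<z_n$. The $\mathsf{val}$-worlds below $z_b$ are exactly those in $F_b$. The letter $a_t$ marks $z_b$, where $b$ is the value of counter $t$ at time $i$, and the clock has value $k-i$.
- For each $i\le k$, a world labelled with the state at time $i$, above the $r+1$ chains for that time.
- For each $G\in\Lambda$, a separate copy of $G$ made of $\mathsf{val}$-worlds, with a world $x_G$ above it.
- One $\mathsf{ind}$-world above everything else in the block.

Thus $z_b$ has degree $b$ and value $F_b$, and $V(x_G)=G$. Above the disjoint union of the blocks, place clusters $K_1>\dots>K_d$ of $\mathsf{con}$-worlds, each containing one world for every valuation of $S$. Let $N$ be the unravelling of this model.

Clearly $N\models\mathrm{Shape}\wedge\mathrm{Init}_e$. Below any index, numerals of equal degree have equal values. So the links between them form a silent set, and $\mathrm{Tri}\wedge\mathrm{Run}$ holds under it at all indices. It remains to refute $\mathrm{Clash}^*$.

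Suppose that a silent $R$ makes $\mathrm{Clash}$ true at all indices of $N$. Choose clusters $K'_1>\dots>K'_d$ over $K_1,\dots,K_d$. For each chain in $\mathfrak F$, choose an index below $K'_d$ over the top of its block, and a link of $R$ witnessing $\mathrm{Clash}$ there. The values of this link are $(F_a,F_b)$ for some $a<b$. Let $T$ be the set of these pairs, and take the context $C$ and fillings given by Corollary 13.

If the longest strictly ascending chain from a world of $C$ has $l$ worlds, send that world to the member of $K'_l$ with the same valuation of $S$. This defines an $S$-homomorphism. Realise the fillings from $T$ by the chosen links. Realise each filling $(G,G)$ with $G\in\Lambda$ by a trivial link at a copy of $x_G$ below a chosen index. All chosen indices lie below $K_d'$, so this is a test. It is not balanced, which contradicts the silence of $R$. ∎

### Proof of Theorem 21

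The implications 1⇒2 and 4⇒5 are immediate. By invariance of $\star$, every formula of $\mathcal L(\star,!,\exists)$ has a finite support. So Theorem 9 gives 5⇒3.

*2⇒3.* The sentence $E(q'\wedge[\star p]\langle<\rangle q)$ has support $\{p,q,q'\}$ and is expressible in MSO, say with quantifier rank $k$. Let $T$ relate two profiles if, read as models, they satisfy the same MSO sentences of rank $k$.

This relation is $d$-neutral for every $d$. In the $k$-round MSO game on two filled contexts, Duplicator copies moves in the context and follows a winning strategy in each hole. This wins, because the relation between a world inside a hole and a world outside it does not depend on the choice of the world inside.

Since $T$ has finitely many classes, it meets all sufficiently long chains. Lemmas 12, 10 and 5 show that $[\star p]\langle<\rangle q$ is equivalent to a formula of $\mathcal L$. The same argument applies to $\langle\sim\rangle$.

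*3⇒4.* Let $[\star p]\langle<\rangle q$ be equivalent to $\chi(p,q)\in\mathcal L$. The new order depends only on the old order and the truth set of the input. So $[\star\varphi]\langle<\rangle\xi$ is equivalent to $\chi(\varphi,[\star\varphi]\xi)$, and similarly for $\langle\sim\rangle$. Also, $[\star\varphi]$ fixes letters and commutes with the Boolean connectives and $A$. Together with Proposition 8, these equivalences translate every formula effectively into $\mathcal L$, working from the inside out.

*3⇒1.* Let $w\rhd u$ mean that $u$ is strictly below $w$ after the change by $p$. The proof for indifference is identical. Choose $m$ such that the truth of $[\star p]\langle<\rangle q$ depends only on $m$-types and $m$-theories over $\{p,q\}$. The *description* $\delta(w)\in\mathcal L$ of a world specifies, over $\{p\}$, its $(m+1)$-type and the $m$-theory of its model. There are finitely many descriptions.

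The *doubled unravelling* of a model is defined like the unravelling, except that each entry of $(K_0,\dots,K_l,w)$ carries a tag $0$ or $1$, and the order compares the tagged lists of clusters. It is a forest covering the model.

Suppose $w\rhd u$ in $M$, and let $U$ be the doubled unravelling of $M$. Choose $w'$ over $w$ in a maximal cluster. By invariance there is $u'$ over $u$ with $w'\rhd u'$. Call the clusters $\ge u'$ the *path*, and choose representatives $x_0>\dots>x_l=u'$ of them. Let $\varepsilon$ be the test $?\top$ if $w'=u'$, the step $\sim$ if $w'\ne u'$ and $w'\sim x_0$, and the step to any world otherwise. The program
$$\pi={?\delta(w')}\,;\,\varepsilon\,;\,{?\delta(x_0)}\,;\,{<}\,;\,{?\delta(x_1)}\,;\cdots;\,{<}\,;\,{?\delta(x_l)}$$
leads from $w$ to $u$ in $M$.

We claim that $\pi$ is contained in $\rhd$ in every model. Let it lead from $w_1$ to $u_1$ in $M_1$. Lift the witnessing chain to consecutive clusters of the doubled unravelling $U_1$, starting in a maximal cluster and ending at a world $u_1'$. Using the tags, lift $w_1$ to a world $w_1'$ in a maximal cluster that falls under the same one of the three cases as $w'$. Make $q$ true only at $u'$ in $U$, and only at $u'_1$ in $U_1$.

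In the $m$-round modal game, Duplicator keeps the following true when $k$ rounds remain. The two current worlds have the same $k$-type over $\{p\}$ and agree on $q$. They are either both off the paths, or in corresponding clusters of the paths.

- A move to the marked world is answered by the marked world.
- Any other move to a cluster of the path is answered in the corresponding cluster. The descriptions provide a world of the right type, and the tags provide an unmarked twin of it.
- A move to a world off the path is answered using equality of the current types. If the answer lies on the path, the tags provide a copy of it off the path and below the current world.

The descriptions and tags likewise give each world of either model a partner satisfying this condition with $k=m$. So the two models have the same $m$-theory over $\{p,q\}$, and $w'$ and $w'_1$ have the same $m$-type. Hence $w_1'\rhd u_1'$, and $w_1\rhd u_1$ by invariance. This proves the claim.

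Thus $\rhd$ is the union of all programs obtained in this way. Only finitely many have $l=0$. Divide the others into finitely many groups according to $\delta(w')$, $\varepsilon$, $\delta(x_0)$ and $\delta(x_l)$. By transitivity, deleting letters from the word $\delta(x_1)\cdots\delta(x_{l-1})$ can only enlarge the relation defined. Higman's lemma [20] states that any set of words over a finite alphabet has finitely many minimal elements under the subsequence order. So finitely many programs from each group have the same union as the whole group. ∎

### Proof of Corollary 22

If $\star$ is programmable, then $\mathcal L(\star,!)$ translates effectively into $\mathcal L$. By Proposition 8 it is decidable, and a $p$-free equivalent of $\exists p\,\xi$ is a uniform interpolant.

Conversely, let $\xi'$ be a uniform interpolant for $\xi$ and $p$. Since $\xi'$ is $p$-free, $\exists p\,\xi$ implies $\xi'$. Suppose $M,w\models\xi'$, and let $S$ be the set of letters of $\xi$ other than $p$. Each type occurring in a finite model is definable in $\mathcal L$, by recursion on Definition 4. So a formula $\chi$ over $S$ specifies the type of $w$ and the profile of $M$.

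As $\xi'$ does not imply $\neg\chi$, neither does $\xi$. So $\xi\wedge\chi$ holds at a world of some finite model. That model and $M$ both $S$-cover $\mathrm{pr}(M)$, and Lemma 3(d) gives $M,w\models\exists p\,\xi$.

Thus $\mathcal L(\star,!)$ is closed under forgetting. If it is also recursively axiomatisable, Theorem 9 gives reduction axioms, and Theorem 21 gives programs. ∎

### Proof of Fact 23

Take the disjoint union of a chain of $a$ worlds satisfying $p$ and a chain of $b$ worlds satisfying $\neg p$. Mark their top worlds by $q'$ and $q$ respectively. For Lexicographic Contraction, $E(q'\wedge[\star p]\langle<\rangle q)$ holds iff $b<a$.

The $m$-theory of a chain of one colour increases with its length, so it is eventually constant. For fixed $m$, the models above therefore have the same $m$-theory for all large $a$ and $b$. So there are no reduction axioms. ∎

### Proof of Fact 24

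Let $\star$ tie all worlds if the height of the model is even, and make them pairwise incomparable otherwise. Covers preserve height, so $\star$ is invariant. In a chain of at least two worlds whose top alone satisfies $q$, the sentence $E(\neg q\wedge[\star p]\langle\sim\rangle q)$ says that the length is even. As in Fact 23, there are no reduction axioms.

Add to $\mathcal L$ a constant $\mathrm{Even}$ for evenness of height. The formulas $[\star\varphi]\mathrm{Even}$ and $[\star\varphi]\langle<\rangle\xi$ are false everywhere. The formula $[\star\varphi]\langle\sim\rangle\xi$ is equivalent to
$$(\mathrm{Even}\wedge E[\star\varphi]\xi)\vee(\neg\mathrm{Even}\wedge[\star\varphi]\xi).$$
So $\mathcal L(\star)$ translates effectively into $\mathcal L$ with this constant.

Let $\mathcal T_n$ and $\mathcal T_{\le n}$ be the sets of $m$-theories of finite models of height exactly $n$ and at most $n$. By (1), the pair $(\mathcal T_{n+1},\mathcal T_{\le n+1})$ is a computable function of $(\mathcal T_n,\mathcal T_{\le n})$, independent of $n$. The sequence is therefore eventually periodic, and we can compute the $m$-theories that occur at even heights and at odd heights. This decides satisfiability. ∎
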